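# Global Convergence of Gaussian Moment Matching in Automatic Projection Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The automatic projection filter places its quadrature nodes by iterated Gaussian moment matching. The available theory shows that this iteration is a contraction on some small set. We prove that, with a fixed and sufficiently fine positive rule, it converges from every initial mean and covariance to a unique fixed point. The result holds for smooth densities within a bounded factor of a log-concave density, including all univariate polynomial exponential families. The number of nodes does not depend on the initial guess or on the location, scale, and conditioning of the density. The bound on the number of steps is explicit and of sharp order. A tempered iteration needs only logarithmically many steps and covers every polynomial exponent with a definite leading form, in any dimension.

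**Index Terms.** Projection filter, adaptive bijection, moment matching, Gauss–Hermite quadrature, global convergence.

## I. Introduction

Projection filters [1], [2] approximate a filtering density by a member of a parametric family. For exponential families, the automatic projection filter [3] computes the required expectations by quadrature. Emzir, Zhao, Cheded, and Särkkä [4] made the nodes follow the density through two bijections parametrized by a mean and a covariance. These parameters are themselves computed by the quadrature, which leads to a fixed-point iteration. For Gauss–Hermite rules, the iteration goes back to Naylor and Smith [5]; see also [6], [7].

The convergence result in [4, Proposition 5] is local. Under a smoothness hypothesis and for sufficiently many nodes, it gives a set on which the iteration map is a contraction. It does not show that this set is invariant or that the iterates reach it. Later work on the filter treats discrete measurements and constraints on the natural parameters [8], [9]. Related adaptive schemes are known to be consistent as the number of points grows [7], [10]. We know of no global result for this iteration with a fixed rule.

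In this paper, we give such a result. Our main tool is an inequality that holds however badly the nodes are placed (Proposition 2). For nearly log-concave densities, it shows that the iterates locate the density after an explicit number of steps, with polynomially many Gauss–Hermite nodes per axis (Theorem 1). Tempering makes the number of steps logarithmic and allows a larger class of densities (Theorem 2). For smooth densities, both iterations then converge geometrically to a fixed point that does not depend on the start (Theorem 3). The step counts have the right order (Proposition 3), and the untempered iteration can fail on the larger class (Proposition 4).

Locating a log-concave density through growing regions or through tempering is familiar from randomized rounding [11], [12]; see [13] for recent bounds. We borrow both ideas. Those algorithms estimate covariances from approximate samples. Here the estimate may be wrong by an arbitrarily large factor, and controlling this is the main task.

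Section II recalls the iteration. Section III contains the convergence results, Section IV gives examples, and Section V concludes.

## II. Moment-Matching Iteration

Fix a density $p(x)=\exp(c(x)^\top\theta-\psi(\theta))$ on $\mathbb R^d$, with mean and covariance $\xi_*=(\mu_*,\Sigma_*)$. The bijection parameter $\xi=(\mu,\Sigma)$ ranges over $\Xi=\{(\mu,\Sigma):\Sigma\succ0\}$. A *factor* of $\Sigma$ is a square matrix $A$ with $AA^\top=\Sigma$. The eigendecomposition is used for this in [4], and the Cholesky factor in [8]. Both bijections of [4] produce approximations

$$
\int g\,dx\approx Q_\xi g:=|\det A|\sum_{i=1}^N\omega_i\,g(\mu+Az_i). \tag{1}
$$

We call $z=A^{-1}(x-\mu)$ the *node coordinates* of $\xi$. The error in the computed cumulant-generating function is $\log Q_\xi p$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. With $n$ nodes in one dimension, the two rules are as follows.

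- Gauss–Hermite quadrature (GHQ): $(z_i,w_i)$ is the Gauss rule for $\varphi$, and $\omega_i=w_i/\varphi(z_i)$.
- Gauss–Chebyshev quadrature with the error-function bijection (GCQ): $\vartheta_i=(2i-1)\pi/(2n)$, $2\Phi(z_i)-1=-\cos\vartheta_i$, and $\omega_i=\pi\sin\vartheta_i/(2n\varphi(z_i))$.

For $d>1$ we take tensor products. The moment-matching iteration is $\xi_{j+1}=F_N(\xi_j)$, where $F_N(\xi)=(\mu^+,\Sigma^+)$ and

$$
\mu^+=\frac{Q_\xi(xp)}{Q_\xi p},\qquad
\Sigma^+=\frac{Q_\xi\big((x-\mu^+)(x-\mu^+)^\top p\big)}{Q_\xi p}. \tag{2}
$$

In [4], the same map is written in the coordinates $(\mu,\Sigma+\mu\mu^\top)$. We measure distances by

$$
\|\xi-\xi'\|_*=|\Sigma_*^{-1/2}(\mu-\mu')|+\|\Sigma_*^{-1/2}(\Sigma-\Sigma')\Sigma_*^{-1/2}\|.
$$

If the weights are positive, let $X$ take the value $z_i$ with probability proportional to $\omega_ip(\mu+Az_i)$. With $m=\mathbb EX$ and $S=\operatorname{Cov}X$, we then have $\mu^+=\mu+Am$ and $\Sigma^+=ASA^\top$.

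Throughout, $B$ is the closed unit ball and $C$ denotes a constant that may change between occurrences. We use the following known facts.

**Lemma 1.**

1. *(Lovász–Simonovits [14].) If $Z$ has a log-concave density, $r>0$, and $u\ge1$, then $\Pr(|Z|>ur)\le\Pr(|Z|>r)^{(u+1)/2}$.*
2. *(John [15].) Every convex body $G$ satisfies $B\subset G\subset dB$ in suitable affine coordinates, called its John coordinates.*
3. *(Minkowski–Radon; see [16].) A convex body $D$ with centroid $b$ satisfies $-(D-b)\subset d(D-b)$. Hence $D-D\subset(d+1)(D-b)$.*
4. *If $U$ is convex with minimum $0$ on a convex set $W$, then $\int_We^{-\beta U}\le\beta^{-d}\int_We^{-U}$ for $0<\beta\le1$.*

The last part follows from $U(z_0+\beta(z-z_0))\le\beta U(z)$, where $z_0$ is a minimizer.

## III. Global Convergence

### A. Obstacles and assumptions

A fixed rule cannot be accurate on all of $\Xi$. If $\mu$ is far from $\mu_*$ or $\Sigma$ is too large, almost all the weight may fall on one node, and $\Sigma^+$ is then nearly singular. Small quadrature error is therefore not available as a starting point.

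Positive weights are necessary even to define the iteration everywhere. Suppose that a rule with distinct nodes has weights of both signs. Take $p$ standard normal and $\Sigma=\ell^2I$ with $\ell$ large. At $\mu=-Az_i$, the sum $Q_\xi p$ has the sign of $\omega_i$. By continuity it vanishes for some $\mu$.

We call (1) an **$(R,h)$-rule** if its nodes lie in $W=[-R,R]^d$ and $W$ can be partitioned into measurable cells $W_i$ of volumes $\omega_i>0$ with $|z-z_i|\le h$ on $W_i$. Setting $Tz=z_i$ on $W_i$, we have

$$
\sum_i\omega_i g(z_i)=\int_Wg(Tz)\,dz,\qquad |Tz-z|\le h. \tag{3}
$$

**Proposition 1.** *Let $n\ge2$. GHQ is an $(R,h)$-rule with $R\ge\sqrt{n-1}$ and $h\le C\sqrt d\,n^{-1/6}$. GCQ is an $(R,h)$-rule with $R\ge\sqrt{\log n}/C$ and $h\le C\sqrt{d/\log n}$. Here $C$ is absolute.*

*Proof.* Tensor products multiply $h$ by $\sqrt d$, so let $d=1$. Take consecutive cells of lengths $\omega_i$, placed symmetrically about zero. We show that every positive node $u$ satisfies

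$$
\sum_{|z_i|<u}\omega_i\le2u\le\sum_{|z_i|\le u}\omega_i. \tag{4}
$$

Each node then lies in its own cell, so $R\ge\max z_i$ and we may take $h=\max\omega_i$.

For GHQ, (4) is a Posse–Markov–Stieltjes inequality (cf. [17]), and we recall the argument. Let $y_1<\dots<y_k$ be the distinct values of $z_i^2$, let $y_{k+1}=\infty$, and let $u^2=y_j$. Choose a polynomial $\Pi$ of degree at most $2k-2$ such that $\chi(y)=\Pi(y)e^{-y/2}$ equals $1$ at $y_1,\dots,y_j$, equals $0$ at $y_{j+1},\dots,y_k$, and has zero derivative at $y_i$ for $i\le k$, $i\ne j$.

Rolle's theorem gives a further zero of $\chi'$ in each $(y_i,y_{i+1})$ with $i\ne j$. These $2k-2$ zeros are therefore simple, and there are no others. Since $\chi$ decreases on $(y_j,y_{j+1})$, each prescribed critical point is a local minimum. Thus $\chi\ge\mathbf1_{y\le y_j}$. The rule integrates $\chi(z^2)$ exactly, which gives the right inequality in (4). For $j\ge2$, prescribing $\chi(y_j)=0$ instead gives $\chi\le\mathbf1_{y\le y_j}$ in the same way, and hence the left inequality. That inequality is trivial for $j=1$.

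The identity $\sum z_i^2=n(n-1)$ gives the bound on $R$. The Christoffel function estimates of [18] give $w_i/\varphi(z_i)\le Cn^{-1/6}$ for all $i$.

For GCQ, $\omega_i=(\pi/n)w(z_i)$, where $w=dz/d\vartheta=\sqrt{\Phi(1-\Phi)}/\varphi$. The ratio $(1-\Phi(z))/\varphi(z)=\int_0^\infty e^{-zv-v^2/2}dv$ is log-convex. Hence $w$ is even and log-convex, and increases with $|z|$. Each gap between adjacent nodes on one side of zero therefore lies between the weights of its endpoints. A gap containing zero is at most their common weight. Summing the gaps gives (4).

Finally, $1-\Phi(z_n)=\sin^2(\pi/4n)$. Thus $z_n\sim2\sqrt{\log n}$, and $1-\Phi(z)\le\varphi(z)/z$ gives $\omega_n\le2\pi/z_n$. ∎

We consider two classes of densities. Both are invariant under affine changes of variables.

**Assumption 1.** There are a positive log-concave probability density $f$ and $\kappa\ge1$ with $\sup(p/f)\le\kappa\inf(p/f)$. In particular, $f/\kappa\le p\le\kappa f$.

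**Assumption 2.** We have $p\propto e^{-V}$ with $V_0-K\le V\le K(V_0+1)$, where $K\ge1$ and $V_0:\mathbb R^d\to\mathbb R$ is convex with minimum $0$.

Assumption 1 implies Assumption 2 with $K=\max(1,\log\kappa)$. Neither requires $p$ to be unimodal.

### B. The untempered iteration

Under Assumption 1, put

$$
\Lambda=d+\log\kappa,\qquad \delta=\frac1{16(d+1)\Lambda},\qquad r=5\sqrt{d\kappa}.
$$

Let $f_\xi(z)=|\det A|f(\mu+Az)$, and define

$$
M(\xi)=\int_Wf_\xi\,dz,\qquad
P(\xi)=\int_{rB}\min_{|y|\le\delta}f_\xi(z+y)\,dz.
$$

Thus $M$ is the mass of the region spanned by the rule. The quantity $P$ counts only mass near the centre, and discards peaks too narrow for the nodes to detect. It does not depend on the factor $A$.

We first show that the covariance ellipsoid of any discrete distribution contains a sizeable region on which a convex function is controlled. Write $|z|_S=|S^{-1/2}z|$.

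**Lemma 2.** *Let $X$ take finitely many values and have mean $m$ and covariance $S\succ0$. There is a point $b^+$ with $|b^+-m|_S\le1$ such that every convex $U$ satisfies*

$$
U(z)\le\big(2\,\mathbb EU(X)^2\big)^{1/2}\quad\text{whenever }|z-b^+|_S\le\frac1{d+1}.
$$

*Proof.* We may assume $m=0$ and $S=I$. The set

$$
D=\{\mathbb E[\zeta X]:\zeta=\zeta(X)\ge0,\ \mathbb E\zeta^2\le1\}
$$

is compact, convex, and contained in $B$. For $v\in B$, splitting $v^\top X$ into its positive and negative parts shows that $v=\mathbb E[(v^\top X)X]\in D-D$. By Lemma 1(3), $D$ contains a ball of radius $1/(d+1)$.

A point $z=\mathbb E[\zeta X]$ of $D$ is the mean of $X$ under the probability weights $1+\zeta-\mathbb E\zeta\ge0$. Jensen's inequality gives

$$
U(z)\le\mathbb EU(X)+\operatorname{Cov}(\zeta,U(X))\le\mathbb EU(X)+\sqrt{\operatorname{Var}U(X)},
$$

which implies the claim. ∎

**Proposition 2.** *Let Assumption 1 hold, and use an $(R,h)$-rule with $R\ge r+\delta$ and $h\le\delta^2/6$. For every $\xi\in\Xi$ and every factor, $F_N(\xi)\in\Xi$ and*

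$$
P(F_N(\xi))\ge\tfrac16\sqrt{M(\xi)P(\xi)}. \tag{5}
$$

*Proof.* Write $f_\xi=(\max_Wf_\xi)e^{-U}$, so that $U$ is convex and $\min_WU=0$. Choose $b\in rB$ to minimize $\max_{b+\delta B}U$, and call the minimum $\Delta$. This number may be arbitrarily large.

*Step 1: an upper bound for $P(\xi)$.* For $z\in rB$,

$$
\min_{|y|\le\delta}e^{-U(z+y)}\le\min(e^{-\Delta},e^{-U(z)})\le e^{-\Delta/(d+1)}e^{-dU(z)/(d+1)}.
$$

Lemma 1(4) and $(1+1/d)^d\le e$ give

$$
P(\xi)\le e^{1-\Delta/(d+1)}M(\xi). \tag{6}
$$

*Step 2: comparison of sums and integrals.* Set

$$
t=3h/\delta,\qquad \eta=t\Delta,\qquad Lz=(1-t)z+tb,\qquad \sigma=(1-t)^de^{-\eta}.
$$

Since $t\le\delta/2$, we have $(1-t)^d\ge63/64$. For $z\in W$ and $|y|\le3h$, the point $Lz+y=(1-t)z+t(b+y/t)$ lies in $W$, and

$$
U(Lz+y)\le U(z)+\eta. \tag{7}
$$

Since $T$ moves points by at most $h$, it follows that

$$
U(Lz)\le U(Tz)+\eta,\qquad U(T(Lz+y))\le U(z)+\eta\quad(|y|\le2h). \tag{8}
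$$

Let $I_0=\int_We^{-U}$, and let $Y$ have density $e^{-U}/I_0$ on $W$. Use (3) and (8), change variables, and apply Lemma 1(4). For $0<\beta\le1$, $g\ge0$, and $|y|\le2h$, this gives

$$
\sum_i\omega_ie^{-\beta U(z_i)}\le\frac{I_0}{\sigma\beta^d},\qquad
\sum_i\omega_ig(z_i)e^{-U(z_i)}\ge\sigma I_0\,\mathbb Eg(T(LY+y)). \tag{9}
$$

Replacing $f$ by $p$ changes each normalized node probability by a factor of at most $\kappa$. With $s=\sigma^2/\kappa\ge e^{-2\eta}/(2\kappa)$, we obtain

$$
\mathbb Eg(X)\ge s\,\mathbb Eg(T(LY+y)),\qquad \mathbb Ee^{U(X)/2}\le2^d/s. \tag{10}
$$

*Step 3: mass near the new mean.* For a unit vector $v$, the projections of $T(LY\pm2hv)$ onto $v$ differ by at least $2h$. Apply (10) to $g(z)=(v^\top(z-m))^2$ with $y=\pm2hv$, and average. This yields $S\succeq sh^2I$. In particular $F_N(\xi)\in\Xi$, and $|Tz-z|_S\le s^{-1/2}$.

Since $\mathbb E|X-m|_S^2=d$, (10) with $y=0$ and the triangle inequality give

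$$
\mathbb E|LY-m|_S^2\le(\sqrt d+1)^2/s\le8d\kappa e^{2\eta}.
$$

Thus $LY$ lies with probability at least $1/2$ in

$$
G=\{z\in W:|z-m|_S\le4\sqrt{d\kappa}\,e^\eta\}.
$$

By (7) and a change of variables,

$$
\int_Gf_\xi\ge\sigma M(\xi)/2. \tag{11}
$$

*Step 4: a region of controlled potential.* The function $\log^2$ is concave on $[e,\infty)$. Applying Jensen's inequality to $e^{1+U(X)/2}$ and using (10), we get

$$
(\mathbb EU(X)^2)^{1/2}\le2+2\log(2^d/s)\le2+2(d+1)\log2+2\log\kappa+4\eta.
$$

By Lemma 2, $U\le7\Lambda+6\eta$ on the $|\cdot|_S$-ball of radius $1/(d+1)$ about $b^+$.

*Step 5: a lower bound for the new $P$.* Put

$$
\lambda=\Big(1-\frac1{16\Lambda}\Big)e^{-\eta},\qquad L^+z=\lambda z+(1-\lambda)b^+.
$$

Then $(d+1)\delta\le1-\lambda\le1/(16\Lambda)+\eta$. For $z\in G$, we have $|L^+z-m|_S\le4\sqrt{d\kappa}+1\le r$. For $|y|_S\le\delta$, convexity and Step 4 give

$$
U(L^+z+y)\le U(z)+(1-\lambda)(7\Lambda+6\eta)\le U(z)+\tfrac7{16}+(7\Lambda+6)\eta.
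$$

Evaluate $P(F_N(\xi))$ with the factor $AS^{1/2}$, restrict the integral to $L^+G$, and use (11):

$$
\begin{aligned}
P(F_N(\xi))&=\int_{|z-m|_S\le r}\min_{|y|_S\le\delta}f_\xi(z+y)\,dz\\
&\ge\tfrac12\lambda^d\sigma e^{-7/16-(7\Lambda+6)\eta}M(\xi)
\ge0.29\,e^{-15\Lambda\eta}M(\xi).
\end{aligned}
$$

The last inequality uses $\lambda^d\ge\frac{15}{16}e^{-d\eta}$ and $\sigma\ge\frac{63}{64}e^{-\eta}$. Since $t\le\delta/2$, we have $15\Lambda\eta\le\Delta/(2(d+1))$. Now (6) and $0.29e^{-1/2}>1/6$ give (5). ∎

We can now iterate. For an initial parameter $\xi_0$, let $E_0=\mu_0+\sqrt d\,\Sigma_0^{1/2}B$.

**Theorem 1.** *Let Assumption 1 hold, and use an $(R,h)$-rule with*

$$
R\ge3000\sqrt{d\kappa},\qquad h\le\delta^2/6.
$$

*For any $\xi_0\in\Xi$, put*

$$
j_0=\left\lceil\log_2\frac{\kappa}{\sqrt{\det\Sigma_0}\,\inf_{E_0}p}\right\rceil. \tag{12}
$$

*For every choice of factors and all $j\ge j_0$, the iterates of (2) satisfy*

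$$
C_1^{-1}\Sigma_j\preceq\Sigma_*,\qquad
\Sigma_*+(\mu_*-\mu_j)(\mu_*-\mu_j)^\top\preceq C_2\Sigma_j, \tag{13}
$$

*with $C_1=144\kappa/\delta^2$ and $C_2=Cd\kappa^2$. If $p$ is log-concave ($\kappa=1$), then for all $j>j_0$,*

$$
\|\xi_j-\xi_*\|_*+|\log Q_{\xi_j}p|\le Cd^7\big(\sqrt h+e^{-R/(3000\sqrt d)}\big). \tag{14}
$$

*The constant $C$ is absolute.*

*Proof.* Write $P_j=P(\xi_j)$. Since $RB\subset W$ and $R\ge600r$, Lemma 1(1) gives

$$
M(\xi_j)\ge1-e^{-288P_j}\ge\min(1/2,144P_j).
$$

By Proposition 2,

$$
P_{j+1}\ge\min\big(\sqrt{P_j/72},\,2P_j\big)\ge\min(1/144,\,2P_j).
$$

Integrating over $[-1/2,1/2]^d$ shows that $P_0\ge\sqrt{\det\Sigma_0}\inf_{E_0}p/\kappa$. Hence $P_j\ge1/144$ for all $j\ge j_0$.

Fix $\xi$ with $P(\xi)\ge1/144$, and let $Z$ have density $f_\xi$. Lemma 1(1) gives

$$
\Pr(|Z|>ur)\le e^{-u/288}\quad(u\ge1),\qquad\text{so}\quad\mathbb E|Z|^4\le Cr^4. \tag{15}
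$$

For a unit vector $v$ and $a\in\mathbb R$, the function $g(z)=(v^\top z-a)^2$ satisfies $g(z+\delta v)+g(z-\delta v)\ge2\delta^2$. Translating by $\pm\delta v$ and averaging therefore gives

$$
\mathbb E(v^\top Z-a)^2\ge\delta^2P(\xi)\ge\delta^2/144. \tag{16}
$$

Together with $f/\kappa\le p\le\kappa f$, these bounds prove (13).

Now let $\kappa=1$, and keep the notation of Proposition 2. By (6), $\Delta\le6(d+1)$, so $1-\sigma^2\le14(d+1)t\le1/2$. By (15), $1-M\le e^{-R/(288r)}\le1/2$.

The variable $Y$ is $Z$ conditioned on $W$. By (10), we can therefore couple $X$ and $Z$ so that $X=T(LZ)$ outside an event of probability at most $q=(1-\sigma^2)+(1-M)$. Outside that event, $|X-Z|\le h+t(|Z|+r)$. Also, $|Tz|\le2|Lz|+r$, so (8) and (9) give

$$
\mathbb E|X|^4\le\sigma^{-2}\,\mathbb E(2|Y|+r)^4\le Cr^4.
$$

By the Cauchy–Schwarz inequality, the means and covariances of $X$ and $Z$ differ by at most $Cr^2(t+\sqrt q)$. With (16), this yields

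$$
\|F_N(\xi)-\xi_*\|_*\le C(r/\delta)^2\big(\sqrt{dt}+e^{-R/(576r)}\big).
$$

Finally, (9) gives $\sigma M\le Q_\xi p\le M/\sigma$. Substituting $r=5\sqrt d$, $\delta^{-1}=16d(d+1)$, and $t=3h/\delta$ proves (14). ∎

By Proposition 1, GHQ meets the hypotheses with $n$ polynomial in $d$ and $\kappa$. A single rule with $n$ polynomial in $d/\varepsilon$ reaches accuracy $\varepsilon$ for every positive log-concave density and every start.

### C. The tempered iteration

The count (12) grows like $-\log p(\mu_0)$. To reduce it, fix an integer $J\ge1$ and compute $\xi_{j+1}$ from (2) with $p$ replaced by $p^{\beta_j}$, where

$$
\beta_j=2^{-J}\ \text{ for }j<(d+1)J,\qquad
\beta_j=\min(1,2\beta_{j-1})\ \text{ afterwards}. \tag{17}
$$

In the filter, this only replaces $\theta$ by $\beta_j\theta$.

Under Assumption 2, let $x_*$ minimize $V_0$ and put $\mathcal L_\beta=\{\beta V_0\le2\}$. These sets are convex bodies, because $e^{-KV_0}$ is integrable.

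**Lemma 3.** *Let $0<\beta\le1$, and let $D$ be a convex set containing a point $a$ with $\beta V_0(a)\le1$. Suppose that $G=D\cap\mathcal L_\beta\subset\ell B$ in some affine coordinates. Then $e^{-\beta V}\ge e^{-3K}$ on $G$, and $e^{-\beta V(x)}\le e^{K+2-|x|/(2\ell)}$ on $D$.*

*Proof.* The lower bound follows from Assumption 2. For $x\in D$, put $u=1+\beta V_0(x)$. By convexity, $a+(x-a)/u\in G$. Thus $|x|\le\ell(2u+1)$, and $\beta V\ge\beta V_0-K$ gives the upper bound. ∎

**Theorem 2.** *Let Assumption 2 hold. There are positive constants $R_0,h_0,C_1,C_2$, depending only on $d$ and $K$, with the following property. Use an $(R,h)$-rule with $R\ge R_0$ and $h\le h_0$, any factors, and any $\xi_0\in\Xi$. If*

$$
2^J\ge\max\Big\{\sup_{E_0}V_0,\ \frac{\operatorname{vol}\mathcal L_1}{\operatorname{vol}E_0}\Big\}, \tag{18}
$$

*then the tempered iterates satisfy (13) for all $j\ge j_0:=(d+2)J$.*

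*Proof.* We first prove a claim about one step with exponent $\beta$. Suppose that, in the current node coordinates, $G=W\cap\mathcal L_\beta$ contains a ball of radius $10dh$ and a point $a$ with $\beta V_0(a)\le1$. We claim that, in the next node coordinates,

$$
G\text{ contains a ball of radius }\varrho\text{ and lies in }\varrho^{-1}B, \tag{19}
$$

where $\varrho=\varrho(d,K)\in(0,1]$.

By (3), $X=TZ'$, where $Z'$ has density proportional to $e^{-\beta V(Tz)}$ on $W$. Pass to John coordinates for $G$. Since $G\subset dB$, the map $T$ now moves points by at most $1/10$. By Lemma 3, the density of $Z'$ is at least $1/C$ on $\frac9{10}B$ and at most $Ce^{-|z|/(2d)}$ everywhere. Thus $\mathbb E|X|^2\le C$. For every unit $v$, both events $\pm v^\top X\ge2/5$ have probability at least $1/C$. Hence $I/C\preceq\operatorname{Cov}X\preceq CI$, which proves (19).

Take $h_0=\varrho/(20d)$ and $R_0\ge\max(\sqrt d,\varrho^{-1})$. During the first phase, put $\beta=2^{-J}$ and $G_j=\mathcal L_\beta\cap(\mu_j+A_jW)$. By (18), $G_0\supset E_0$ and the claim applies with $a=\mu_0$. It gives $G_0\subset G_1$. Inductively, it applies at every step of this phase, and $G_j\subset G_{j+1}$.

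Suppose that $G_{j+1}\ne\mathcal L_\beta$. In the coordinates of $\xi_{j+1}$, the convex set $G_{j+1}$ then contains a boundary point of $W$, as well as the ball in (19). Its volume is at least $(R-\varrho^{-1})/C$, while $G_j\subset\varrho^{-1}B$. Increasing $R_0$ ensures that $\operatorname{vol}G_{j+1}\ge2\operatorname{vol}G_j$. On the other hand, convexity and (18) give

$$
\operatorname{vol}\mathcal L_\beta\le2^{dJ}\operatorname{vol}\mathcal L_1\le2^{(d+1)J}\operatorname{vol}G_0.
$$

Therefore $G_j=\mathcal L_\beta$ at $j=(d+1)J$.

For the second phase, note that $(x_*+\mathcal L_\beta)/2\subset\mathcal L_{2\beta}\subset\mathcal L_\beta$. So $\mathcal L_{2\beta}$ lies in $W$ and contains a ball of radius $\varrho/2\ge10dh$. The claim applies with $a=x_*$ and $G=\mathcal L_{2\beta}$. By induction, $\mathcal L_1$ satisfies (19) in the coordinates of $\xi_j$ for every $j\ge(d+2)J$.

Lemma 3 with $D=\mathbb R^d$ now shows that, in these coordinates, the density $p$ is at least $1/C$ on a ball of radius $\varrho$ and at most $Ce^{-|z|/C}$. This gives (13). ∎

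### D. The fixed point

It remains to show that iterates satisfying (13) converge. From now on we use Cholesky factors. The following lemma also applies to sparse grids.

**Lemma 4.** *Let $p\in C^1$ have $\xi_*=(0,I)$, and suppose that $x^\alpha p$ and $x^\alpha\partial_lp$ are integrable for $|\alpha|\le3$. Let $\mathcal K\subset\Xi$ be compact and contain $\mathcal U=\{\|\xi-\xi_*\|_*\le1/2\}$. For a rule with weights of either sign, let $e_N$ be the largest value of $|Q_\xi g-\int g|$ over these functions $g$ and $\xi\in\mathcal K$.*

*There is $C=C(d,\mathcal K)$ such that, if $Ce_N\le\varepsilon<1$, then*

$$
\|F_N-\xi_*\|_*\le\varepsilon/4\ \text{ on }\mathcal K,\qquad
\|DF_N\|\le\varepsilon/4\ \text{ on }\mathcal U. \tag{20}
$$

*Consequently $F_N$ has exactly one fixed point $\xi^{(N)}$ in $\mathcal K$, and $\|\xi_j-\xi^{(N)}\|_*\le\varepsilon^j$ for $\xi_0\in\mathcal K$ and $j\ge1$.*

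*Proof.* The derivative of $Q_\xi g$ in the direction $(\dot\mu,\dot A)$ is $Q_\xi\operatorname{div}(gv)$, where $v(x)=\dot\mu+\dot AA^{-1}(x-\mu)$. For $g=x^\alpha p$ with $|\alpha|\le2$, this divergence has integral zero and is a linear combination of the listed functions. The sums $Q_\xi(x^\alpha p)$ are therefore within $e_N$ of their exact values, and their derivatives are $O(e_N)$. Near those values, $F_N$ is a fixed smooth function of these sums. This proves (20).

Thus $F_N$ maps $\mathcal K$ into the closed convex set $\mathcal U$ and is a contraction there. Banach's theorem gives the rest. ∎

**Assumption 3.** In affine coordinates with $\xi_*=(0,I)$, the function $\log p$ is $C^2$ and its first and second derivatives are bounded by $H(1+|x|)^k$.

**Theorem 3.** *Assume the hypotheses of Theorem 1 or of Theorem 2, together with Assumption 3. There is $C$, depending only on $d,H,k$ and on $\kappa$ or $K$, such that the following holds if*

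$$
\varepsilon:=C(h+e^{-R/C})<1.
$$

*The map $F_N$ has a fixed point $\xi^{(N)}$ with $\|\xi^{(N)}-\xi_*\|_*\le\varepsilon$, and for every $\xi_0\in\Xi$ the respective iterates satisfy*

$$
\|\xi_j-\xi^{(N)}\|_*\le\varepsilon^{\,j-j_0}\qquad(j>j_0). \tag{21}
$$

*In the setting of Theorem 1, this is the only fixed point in $\Xi$. If $\log p$ is a polynomial of degree at most $k$, then Assumption 3 holds automatically and $C$ depends only on $d$, $k$, and $\kappa$ or $K$.*

*Proof.* Let $A_*$ be the Cholesky factor of $\Sigma_*$. The iterations commute with the lower triangular change of variables $x\mapsto A_*^{-1}(x-\mu_*)$, so we may assume $\xi_*=(0,I)$. By (13), $\xi_{j_0}$ lies in a compact set $\mathcal K\supset\mathcal U$ depending only on $d$ and on $\kappa$ or $K$.

Apply Lemma 3 with $D=\mathbb R^d$ and $\beta=1$, in John coordinates for $\mathcal L_1$. It bounds the mean of $p$ in those coordinates, and bounds its covariance above and below. Returning to the present coordinates, we obtain

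$$
p(x)\le Ce^{-|x|/C},\qquad p\ge1/C\ \text{ on a ball of radius }1/C\text{ inside }CB. \tag{22}
$$

If $\log p$ is a polynomial of degree at most $k$, (22) bounds it on that ball and hence bounds its coefficients. This proves the last assertion.

By (22) and Assumption 3, each function $g$ in Lemma 4 satisfies $|g|+|\nabla g|\le Ce^{-|x|/C}$. The same holds for $g_\xi(z)=|\det A|g(\mu+Az)$, uniformly on $\mathcal K$. By (3),

$$
\Big|Q_\xi g-\int g\Big|\le\int_W|g_\xi(Tz)-g_\xi(z)|\,dz+\int_{W^c}|g_\xi|\le C(h+e^{-R/C}).
$$

Lemma 4 now gives the fixed point and (21). In the setting of Theorem 1, applying (21) to the constant orbit of any fixed point proves uniqueness. ∎

The same proof works for any factor that is $C^1$ near $\Sigma_*$, with a smaller ball $\mathcal U$ and with constants that also depend on the factor and on $\Sigma_*$. For the symmetric tensor rules above, this includes the eigendecomposition in [4] when $\Sigma_*$ has simple eigenvalues.

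## IV. Examples

### A. Polynomial exponential families

Let $V=-c^\top\theta$ be a polynomial of degree $k$ whose leading form is positive away from zero. Assumption 2 holds with $V_0$ a small multiple of $|x|^k$. Thus the tempered iteration converges from every start for every such $\theta$, in any dimension.

Suppose also that the Hessian of the leading form is positive definite away from zero. This is automatic when $d=1$. Then $\nabla^2V\succeq aI$ outside a ball of some radius $u$ and $\nabla^2V\succeq-bI$ inside it, with $a,b>0$. A line meets the ball in length at most $2u$. Integrating twice gives

$$
V(y)-V(x)-\nabla V(x)^\top(y-x)\ge\tfrac a2|y-x|^2-2u(a+b)|y-x|\ge-\ell,
$$

where $\ell=2u^2(a+b)^2/a$. The supremum of the tangent planes of $V$ is therefore a convex function between $V$ and $V+\ell$. Assumption 1 holds with $\kappa=e^\ell$, and no tempering is needed.

This covers every density in the univariate example of [4]. For its bimodal initial density, proportional to $e^{-(x^2-1)^2}$, one can take $\kappa=e$. Adding sine and cosine statistics to these polynomials, as in [8], preserves Assumptions 1–3.

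### B. Number of steps

**Proposition 3.** *Let $d=1$, let $V=-\log p$ be a polynomial of degree $k$, and fix an $(R,h)$-rule with $R\ge2$ and at least two distinct nodes. Start from $\xi_0=(u,1)$ with $u$ large. The untempered iterates satisfy $\mu_j\ge u/2$ for $j\le u^k/C$. For any tempering schedule, $\mu_j\ge u/2$ for $j\le\log(u/4)/\log R$. Here $C$ does not depend on $u$.*

*Proof.* Let $s_j=\Sigma_j^{1/2}$, let $\gamma$ be the smallest gap between distinct nodes, and put $v=\min_{x\ge u/2-R}V'(x)\ge u^{k-1}/C$. If $\mu_j\ge u/2$ and $s_j\le1$, the nodes other than the leftmost have total probability at most $Ce^{-\gamma vs_j}$. Hence

$$
s_{j+1}\le Cs_je^{-\gamma vs_j/2}\le C/v\le1.
$$

Since $|\mu_{j+1}-\mu_j|\le Rs_j$, every step after the first moves the mean by at most $C/u^{k-1}$, as long as $\mu_j\ge u/2$. This proves the first assertion.

For any schedule, $s_{j+1}\le Rs_j$. Thus $|\mu_j-u|\le2R^j$, which proves the second. ∎

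For this start, (12) gives $j_0=O(u^k)$ and (18) allows $j_0=O(\log u)$. Both orders are therefore sharp.

### C. Spurious fixed points

**Proposition 4.** *Let $d=1$, and take any $(R,h)$-rule with $R$ and $1/h$ above an absolute constant.*

1. *For $p\propto\exp(-x^4(2+\cos x))$, which satisfies Assumptions 2 and 3, $F_N$ has infinitely many attracting fixed points.*
2. *If $\kappa\ge CR^3$ for a suitable absolute $C$, then no constant $C_2$ makes (13) hold eventually for all starts and all densities satisfying Assumption 1.*

*Proof.* For $e^{-x^2/2}$, the bounds (20) hold with $\varepsilon<1$. The map $F_N$ and its derivative on $\mathcal U$ depend continuously on the unnormalized density in $C^1[-2R,2R]$. For every sufficiently close density, $F_N$ is therefore a contraction of $\mathcal U$ into its interior, and has an attracting fixed point there.

The function $V=x^4(2+\cos x)$ has local minima $x_l=(2l+1)\pi+O(1/l)$. We have $V''(x_l)\sim x_l^4$, and $V'''=O(x_l^4)$ on $[x_l-1,x_l+1]$. With $s_l=V''(x_l)^{-1/2}$, it follows that

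$$
V(x_l+s_ly)-V(x_l)\to y^2/2
$$

in $C^1$ on compact sets. Rescaling gives an attracting fixed point near $(x_l,s_l^2)$ for every large $l$. This proves part 1.

For part 2, take $p\propto e^{-x^2/2}+\tau e^{-x^2/(2\ell^2)}$ with $\tau=1/(\kappa-1)$ and $\ell\ge1$. It satisfies Assumption 1 with $f\propto e^{-x^2/(2\ell^2)}$. As $\ell\to\infty$, the added term tends to the constant $\tau$ in $C^1[-2R,2R]$. Since $\sum\omega_i=2R$, this constant changes the sums of order at most two in (2), and their derivatives on $\mathcal U$, by $O(\tau R^3)$. If $\tau R^3$ is small, a fixed point therefore remains in $\mathcal U$ for all large $\ell$, although $\Sigma_*\to\infty$. ∎

Thus Assumption 1 cannot be replaced by Assumption 2 in Theorem 1, and $R$ must grow like a power of $\kappa$.

## V. Conclusions

We have strengthened the local contraction result of [4] to convergence from every initial mean and covariance with one fixed positive rule. For smooth, nearly log-concave densities, the original iteration has a unique fixed point and a step count of sharp order. Tempering gives a logarithmic count and covers all polynomial exponents with a definite leading form.

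The results concern a fixed $\theta$, as at initialization or after a discrete measurement update. The constants are conservative and do not certify the small rules used in the experiments of [4]. For sparse grids with negative weights, Lemma 4 gives convergence from any prescribed compact set once the rule is accurate enough, and Section III-A rules out a global statement. We leave open whether tempering is needed for multivariate polynomials that fail Assumption 1.
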